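# When Non-Identical Generators Can Be Aggregated in Unit Commitment

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when generators that are not identical can share one set of integer variables in the unit commitment (UC) problem, with no loss of feasibility or optimality. We consider fast-ramping generators with common output limits and a common marginal cost curve. They are divided into classes that may differ in minimum up and down times, running cost, and a constant startup cost. If some minimum up time is one period, we assume that startup and shutdown limits do not bind. For a given list of minimum times, aggregation is exact on every instance if and only if there are at most two classes or all minimum times equal one. In an extended formulation, the two-class result also covers common ramping limits and downtime-dependent startup costs.

Outside these cases disaggregation can be hard. With three classes whose minimum times are part of the input and differ by at most one period, deciding whether an aggregate schedule can be disaggregated is strongly NP-complete. For every fixed pair of minimum times other than (1,1), and an unrestricted number of classes, both cheapest disaggregation and UC are strongly NP-hard for generators that differ only in running and startup costs.

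## Nomenclature

### Indices and Sets

- $g\in\mathcal K$: Generators to be aggregated.
- $j\in\{1,\dots,m\}$: Classes of generators.
- $l\in\{1,\dots,\mathbf L\}$: Segments of the production cost curve.
- $t\in\mathcal T$: Periods $1,\dots,\mathbf T$.

### Parameters

- $k_j$: Number of generators in class $j$.
- $\mathbf{UT}^j,\mathbf{DT}^j$: Minimum up and down times of class $j$, both at least 1.
- $\mathbf c^j,\mathbf s^j$: Running cost (per period, at minimum output) and startup cost of class $j$, both nonnegative.
- $\underline{\mathbf P}=\mathbf P^0<\dots<\mathbf P^{\mathbf L}=\overline{\mathbf P}$: Breakpoints of the cost curve.
- $\mathbf f^1\le\dots\le\mathbf f^{\mathbf L}$: Marginal costs.
- $\mathbf{SU},\mathbf{SD}$: Output limits in the first and last period of a run.
- $\mathbf D_t$: Demand.

### Variables

- $u^g_t,v^g_t,w^g_t$: Commitment, startup and shutdown indicators of generator $g$.
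- $p^{l,g}_t$: Output of generator $g$ on segment $l$.
- $U^j_t,V^j_t,W^j_t$: Totals for class $j$.
- $U_t,V_t,W_t,P^l_t$: Totals for all of $\mathcal K$.

## 1 Introduction

The unit commitment (UC) problem asks which generators should run in each period so that demand is met at least cost. It is usually solved as a mixed-integer linear program. Interchangeable generators slow the solver down, because a solution excluded by branching reappears with two generators exchanged.

One remedy is to count generators instead of naming them. Knueven, Ostrowski and Watson [1] showed that this is exact for identical generators, using the 3-bin formulation when ramping limits are redundant and an extended formulation otherwise. Later work has studied the errors of clustered models and sought smaller ones for identical slow-ramping generators [2–4]. Duan and Li [5] recently showed that two of these models are not exact.

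Generators that are only similar cause the same difficulty, and [1] names such partial symmetry as the more common case in practice. They are routinely clustered by averaging their data, which gives an approximation [2, 6]. The exactness results we know of all require equal operating parameters and costs.

In this paper we ask whether aggregated generators have to be identical. We let classes of generators differ in minimum times, running cost and startup cost. Each class keeps continuous counts, and only the totals over all classes are required to be integer. We call this *pooling*. For the model of Section 2, pooling is exact for any two classes, and for any number of classes whose minimum times all equal one. For every other list of minimum times it fails on some instance.

We also prove two hardness results. Bendotti, Fouilhoux and Rottner [7] showed that UC is NP-hard even when all generators have unit output. Our second result sharpens this to a dichotomy. For unit-output generators with fixed common minimum times and time-invariant costs, UC is a minimum-cost flow problem if both times equal one, and is strongly NP-hard otherwise.

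The positive results use established tools and are instances of implied integrality [8]. The two-class proof combines cumulative startup variables [9] with threshold rounding [10]. Behind it is the fact that a sum of two L-convex sets has no holes [11]. The flow model for minimum times of one resembles that for offline server problems [12], and the same cost model has been studied online for data centers [13]. A jump in complexity between two and three machine types is known in interval scheduling [14, 15]. There the runs are given, whereas an aggregate schedule leaves the pairing of startups with shutdowns open. Our first reduction borrows its logic from two-commodity flow [16].

Section 2 gives the pooled formulation and states the characterization. Section 3 proves the exact cases. Section 4 illustrates what pooling can save and shows that there are no other exact cases. Section 5 treats complexity, and Section 6 concludes.

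## 2 Unit Commitment Formulation

The commitment of $k$ generators with minimum times $\mathbf{UT}$ and $\mathbf{DT}$ is described by the following constraints for all $t\in\mathcal T$ [1, 17]:

$$U_t-U_{t-1}=V_t-W_t \tag{1a}$$

$$\sum_{i=t-\mathbf{UT}+1}^{t}V_i\le U_t \tag{1b}$$

$$\sum_{i=t-\mathbf{DT}+1}^{t}W_i\le k-U_t \tag{1c}$$

$$V_t,\ W_t\ge 0. \tag{1d}$$

Each generator has its own feasible history, and terms with index $t\le0$ are the sums of these histories. A *schedule* of a generator is an integer solution of (1) with $k=1$.

We make the following assumptions, except in Section 3.3. Ramping limits are redundant. All generators share the breakpoints, the marginal costs, $\mathbf{SU}$ and $\mathbf{SD}$. The last two are among the breakpoints, and both equal $\overline{\mathbf P}$ if some class has $\mathbf{UT}^j=1$. We allow $\mathbf L=0$, and speak of *unit-output* generators when $\underline{\mathbf P}=\overline{\mathbf P}=1$.

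Let $[\cdot]$ be the indicator of a condition, set $w_{\mathbf T+1}=0$, and define

$$N^l_t(u,v,w)=u_t-[\mathbf P^l>\mathbf{SU}]\,v_t-[\mathbf P^l>\mathbf{SD}]\,w_{t+1}.$$

For a schedule this equals 1 if segment $l$ is available in period $t$, and 0 otherwise. Writing $\mathbf c^g,\mathbf s^g$ for the costs of the class of $g$, the UC problem is

$$\min\ \sum_{g,t}\Big(\mathbf c^g u^g_t+\mathbf s^g v^g_t+\sum_l\mathbf f^l p^{l,g}_t\Big) \tag{2a}$$

subject to

$$\sum_g\Big(\underline{\mathbf P}u^g_t+\sum_l p^{l,g}_t\Big)=\mathbf D_t\qquad\forall t \tag{2b}$$

$$0\le p^{l,g}_t\le(\mathbf P^l-\mathbf P^{l-1})\,N^l_t(u^g,v^g,w^g)\qquad\forall g,l,t \tag{2c}$$

$$(u^g,v^g,w^g)\text{ is a schedule of }g\qquad\forall g. \tag{2d}$$

The *pooled formulation* is

$$\min\ \sum_{j,t}\big(\mathbf c^jU^j_t+\mathbf s^jV^j_t\big)+\sum_{l,t}\mathbf f^lP^l_t \tag{3a}$$

subject to

$$\underline{\mathbf P}U_t+\sum_lP^l_t=\mathbf D_t\qquad\forall t \tag{3b}$$

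$$0\le P^l_t\le(\mathbf P^l-\mathbf P^{l-1})\,N^l_t(U,V,W)\qquad\forall l,t \tag{3c}$$

$$(U^j,V^j,W^j)\text{ satisfies (1) with }k_j,\mathbf{UT}^j,\mathbf{DT}^j\qquad\forall j \tag{3d}$$

$$(U,V,W)=\sum_j(U^j,V^j,W^j)\ \text{ is integer}. \tag{3e}$$

The class variables in (3) are continuous. For $m=1$ this is the aggregated 3-bin model of [1].

Summing a solution of (2) gives a solution of (3) with the same cost. We call (3) *exact* if, conversely, each of its solutions yields a solution of (2) with no greater cost. Our conversions preserve total output in every period. They therefore remain valid when $\mathcal K$ is part of a larger system that depends on it only through that output.

**Theorem 1.** *Fix a list of minimum times $(\mathbf{UT}^j,\mathbf{DT}^j)$, $j=1,\dots,m$. Under the assumptions above, (3) is exact for every instance with this list if and only if $m\le2$ or $\mathbf{UT}^j=\mathbf{DT}^j=1$ for all $j$.*

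Theorem 1 follows from Theorems 2, 3 and 5 below.

Common output limits and marginal costs are needed, even for two generators and one period. Generators with fixed outputs 1 and 3 cannot meet a demand of 2, although half of each does so with an integer total count. Next, take two generators with range $[1,3]$, running costs 2 and 0, marginal costs 0 and 2, and free startups. Every way of meeting a demand of 2 costs 2. Half of the first at output 3 plus half of the second at output 1 costs 1.

## 3 Disaggregating Solutions

It suffices to make the class variables integer. This is the result of [1], and we include a short proof for our model.

**Lemma 1.** *A solution of (3) with integer class variables yields a solution of (2) with the same cost.*

*Proof.* Fix a class, drop its superscript, and suppose its generators have been scheduled through period $t-1$. The number of them that may shut down at $t$ is $U_{t-1}-\sum_{i=t-\mathbf{UT}+1}^{t-1}V_i$. This is at least $W_t$ by (1a) and (1b). The number that may start is $k-U_{t-1}-\sum_{i=t-\mathbf{DT}+1}^{t-1}W_i$, which is at least $V_t$ by (1a) and (1c). So the schedules extend to period $t$.

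Once all classes are scheduled, exactly $N^l_t(U,V,W)$ generators have segment $l$ available in period $t$, because $N^l_t$ is linear. Divide $P^l_t$ equally among them. □

### 3.1 Two Classes

Define cumulative counts by $A^j_0=U^j_0$, $B^j_0=0$, and

$$A^j_t-A^j_{t-1}=V^j_t,\qquad B^j_t-B^j_{t-1}=W^j_t.$$

For $t\le0$ these are fixed integers. Constraint (1a) says $U^j_t=A^j_t-B^j_t$, and (1b)–(1d) become

$$B^j_t\le A^j_{t-\mathbf{UT}^j},\qquad A^j_t\le B^j_{t-\mathbf{DT}^j}+k_j,\qquad A^j_{t-1}\le A^j_t,\qquad B^j_{t-1}\le B^j_t. \tag{4}$$

Algorithm 1 rounds the two classes in opposite directions.

**Algorithm 1 (Split).** Makes the class variables of a two-class solution of (3) integer.

1. Let $\Theta$ consist of 0 and the numbers $\lceil x\rceil-x$, where $x$ ranges over $A^1_t,B^1_t$ for $t\in\mathcal T$.
2. For each $\theta\in\Theta$, replace every cumulative count $x$ of class 1 by $\lfloor x+\theta\rfloor$, and every cumulative count $x$ of class 2 by $\lceil x-\theta\rceil$.
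3. Return the cheapest of these at most $2\mathbf T+1$ candidates.

**Theorem 2.** *If $m\le2$, then (3) is exact.*

*Proof.* The case $m=1$ is Lemma 1, so let $m=2$ and $\theta\in[0,1)$. Both rounding maps are nondecreasing, fix the integers, and commute with adding an integer. They therefore preserve (4) and the histories.

If $x+x'$ is an integer, then $\lfloor x+\theta\rfloor+\lceil x'-\theta\rceil=x+x'$. Hence $(U,V,W)$ is unchanged, and each candidate satisfies (3) with the original $P^l_t$.

For $\theta$ uniform on $[0,1)$, the expectation of each rounded count is its original value. The cost is affine in these counts, so some $\theta$ does not increase it. Every outcome occurs for some $\theta\in\Theta$. Lemma 1 completes the proof. □

With more than two classes, Theorem 2 allows them to be pooled in pairs.

### 3.2 Minimum Times of One Period

**Theorem 3.** *If $\mathbf{UT}^j=\mathbf{DT}^j=1$ for all $j$, then (3) is exact for every $m$. This remains true if only $U$ is required to be integer.*

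*Proof.* Here $\mathbf{SU}=\mathbf{SD}=\overline{\mathbf P}$, so (3b) and (3c) involve only $U$ and $P$. Fix these variables.

Build a network with a node $(j,t)$ for each class and period, a hub $h_t$ for each period, and a sink. Node $(j,1)$ has supply $U^j_0$, hub $h_t$ has supply $U_t-U_{t-1}$, and the sink has supply $-U_{\mathbf T}$. There are three kinds of arcs:

- $U^j_t$ flows from $(j,t)$ to $(j,t+1)$, or to the sink if $t=\mathbf T$, with capacity $k_j$ and cost $\mathbf c^j$.
- $V^j_t$ flows from $h_t$ to $(j,t)$ at cost $\mathbf s^j$.
- $W^j_t$ flows from $(j,t)$ to $h_t$ at no cost.

The given class variables form a feasible flow. Supplies and capacities are integer, so there is an integer flow of no greater cost. Subtract $\min\{V^j_t,W^j_t\}$ from both $V^j_t$ and $W^j_t$, which does not increase the cost.

Now $V^j_t$ and $W^j_t$ are the positive and negative parts of $U^j_t-U^j_{t-1}$. Together with $0\le U^j_t\le k_j$, this gives (1). Conservation at the hubs gives $\sum_jU^j_t=U_t$. Lemma 1 applies. □

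Each generator may be its own class in Theorem 3. For unit-output generators $U=\mathbf D$ is given, so the proof solves UC in polynomial time.

### 3.3 Extended Formulation

In the extended formulation of [1, Appendix B], a schedule is a path in an acyclic network. Its arcs alternate between on-intervals and off-intervals. It begins at a source that records the initial status, including the initial output, and ends at a common sink. Each on-arc $e$ has a polytope $\{q:\mathbf A^eq\le\mathbf b^e\}$ of outputs, reserves and cost segments, which includes the ramping limits.

Suppose two classes share these polytopes and a linear production cost on them. Class $j$ has its own integer supplies, its own set $E_j$ of permitted arcs, and its own arc costs. These express its initial statuses, minimum times, running cost and downtime-dependent startup costs. The pooled model has a continuous flow $Z^j$ on $E_j$ for each class. It requires $Z=Z^1+Z^2$ to be integer on all arcs, and has one production vector $Q^e$ for each on-arc, with $\mathbf A^eQ^e\le\mathbf b^eZ_e$.

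**Theorem 4.** *Every solution of this two-class model yields feasible generator schedules and dispatches with the same total output and reserves and no greater cost.*

*Proof.* Fix $Z$ and $Q$. The admissible $Z^1$ are the flows with the supplies of class 1 such that $0\le Z^1\le Z$, $Z^1_e=0$ for $e\notin E_1$, and $Z^1_e=Z_e$ for $e\notin E_2$. Indeed, $Z-Z^1$ is then a flow on $E_2$ with the supplies of class 2.

The bounds are integer and the cost is affine in $Z^1$, so some integer $Z^1$ is optimal. Decompose $Z^1$ and $Z-Z^1$ into paths, and give $Q^e/Z_e$ to each generator that uses the on-arc $e$. □

## 4 The Impact and the Limits of Pooling

A variant of Jeroslow's example [18] shows what pooling can save. Take one period and $k=2r+1$ generators that are initially off. They have minimum times of one, range $[1,2]$, no marginal or startup costs, and distinct running costs in $[1,1+1/k)$. The demand is $k$, so the optimal cost is at least $r+1$.

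No two generators are identical. If at most $r$ of them are fixed, the relaxation has a solution with $\sum_gu^g_1=k/2$ and cost below $r+1$. Branching on variables, without cuts, therefore needs at least $2^{r+1}$ leaves. The pooled formulation is solved by the single branching $U_1\le r$ or $U_1\ge r+1$.

We now show that Theorems 2 and 3 give the only exact cases.

**Theorem 5.** *Suppose $m\ge3$ and some minimum up or down time is at least 2. Then there is an instance with these minimum times and at most $m+1$ unit-output generators in which (3) has a strictly smaller optimal value than (2).*

*Proof.* Choose an integer $H\ge8$ that is at least every minimum time, and let $S=16H$. In Cases 1 and 2 all generators have been off for $H$ periods. Each class $j>3$ has one generator, with $\mathbf c^j=0$ and $\mathbf s^j=2S$.

*Case 1: some minimum up time is at least 2 and another equals 1.* Number the classes so that $\mathbf{UT}^2\ge2$ and $\mathbf{UT}^3=1$. Classes 1, 2 and 3 have one generator each. Demand is 1 for $H$ periods, 2 for one period, 1 for $H$ periods, and 0 in a final period. Table 1 gives the costs.

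Table 1: Costs in Case 1. An entry $a$ in the last three columns means that a run of that length costs $S+2+aH$.

| Class | $\mathbf c^j$ | $\mathbf s^j$ | Length $1$ | Length $H+1$ | Length $2H+1$ |
|---|---|---|---|---|---|
| 1 | 0 | $S+4H+2$ | 4 | 4 | 4 |
| 2 | 2 | $S$ | infeasible | 2 | 4 |
| 3 | 2 | $S+2H$ | 2 | 4 | 6 |

Give weight $1/2$ to each of four runs: $[1,2H+2)$ in class 1, both $[1,H+2)$ and $[H+1,2H+2)$ in class 2, and $[H+1,H+2)$ in class 3. The totals are integer and meet demand. The cost is $2S+4+5H$.

A solution of (2) that has three or more startups, or uses a class $j>3$, costs at least $3S$. Any other solution has two overlapping runs on different generators. Their lengths are either $H+1$ and $H+1$, or $1$ and $2H+1$. By Table 1 it costs at least $2S+4+6H$.

*Case 2: all minimum up times are at least 2.* Classes 1 and 2 consist of $g_1$ and $g_2$, and class 3 consists of $g_3$ and $g_4$. Set

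$$(\mathbf c^1,\mathbf c^2,\mathbf c^3)=(1,3,0),\qquad(\mathbf s^1,\mathbf s^2,\mathbf s^3)=(S+2H,\ S-2H,\ S).$$

Demand is 2 during four phases of lengths $8H,H,H,8H$. Consecutive phases are separated by one peak period of demand 3, and a final period has demand 0.

Describe a schedule by its statuses in the four phases, with the generator on at a peak exactly when it is on in an adjacent phase. Give each generator the average of two schedules:

$$g_1:\ 0110,\ 0000;\qquad g_2:\ 0100,\ 0010;\qquad g_3:\ 1111,\ 1001;\qquad g_4:\ 1101,\ 1011.$$

Each phase has total commitment 2. Each peak has total startup 1, followed by total shutdown 1. So this is a solution of (3), and its cost is

$$5S+\tfrac12(2H+3+2H)+\big(3(H+2)-2H\big)=5S+3H+\tfrac{15}2<5S+4H.$$

A solution of (2) has at least five startups. If it has more, or uses a class $j>3$, it costs at least $6(S-2H)=5S+4H$.

Otherwise its startups and shutdowns are exactly those forced by the changes in demand. The generator that starts at a peak cannot shut down one period later. Hence the pairs committed in consecutive phases differ in exactly one generator. In particular, $g_2$ starts at most twice.

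If $g_1$ or $g_2$ is on in the first or last phase, the cost is at least $5S+8H-4H$. If not, both of these phases use $\{g_3,g_4\}$, so each middle phase uses exactly one of $g_1,g_2$. The cost above $5S$ is then at least

- $2H+2H$, if both middle phases use $g_1$;
- $6H-2H$, if both use $g_2$;
- $(H+2H)+(3H-2H)$, if they use different generators.

Every solution of (2) therefore costs at least $5S+4H$.

*Case 3: all minimum up times equal 1.* Some minimum down time is then at least 2. Exchange the up and down times of every class and take the instance from Case 1 or 2. Replace each $u^g_t$ by $1-u^g_t$, including the histories. Replace $\mathbf D_t$ by $|\mathcal K|-\mathbf D_t$ and $\mathbf c^j$ by $3-\mathbf c^j$, and keep $\mathbf s^j$.

This maps solutions bijectively to solutions of an instance with the original minimum times, in both (2) and (3). Startups and shutdowns are exchanged. Each class has equally many of both, since it ends with the status it began with, so startup costs are unchanged. Running costs change by the constant $\mathbf T\sum_g(3-\mathbf c^g)-3\sum_t\mathbf D_t$, in terms of the data before the replacement. The gap is preserved. □

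No tighter model of the generators removes this gap. In each case the pooled solution is the midpoint of two families of feasible generator schedules, with demand ignored. So it is admitted, at the same cost, by every valid convex model of $\mathcal K$ that is independent of demand and imposes integrality only on $(U,V,W)$.

## 5 Computational Complexity

An *aggregate schedule* is an integer vector $(U,V,W)$. A *disaggregation* of it is a family of generator schedules with that sum.

If $m$ and all minimum times are fixed, a cheapest disaggregation can be found in time polynomial in $|\mathcal K|$ and $\mathbf T$. By Lemma 1, it suffices to use dynamic programming over the constantly many class counts that occur in (1) for one period. We show that the problem becomes hard when either restriction is removed.

Both reductions start from a 3-SAT formula with $n$ variables and $r$ clauses. All generators are initially off and free to start.

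### 5.1 Three Classes

**Theorem 6.** *Deciding whether an aggregate schedule has a disaggregation is strongly NP-complete for three classes with minimum times $(M,M-1)$, $(M-1,M)$ and $(M-1,M-1)$, where $M$ is part of the input. This holds even for aggregate schedules that satisfy (3d) and (3e) for some class variables.*

*Proof.* Membership in NP is clear. Call the classes red, blue and white, in the order listed. Let $k=2n+3r$ and $M=8k+2$. There are $n$ red, $r$ blue and $k-n-r$ white generators.

*Gates.* The aggregate schedule consists of alternating layers of $k$ startups and $k$ shutdowns. Each layer has one event in each of $k$ *lanes*. In a startup layer, the event in lane $i+1$ occurs 8 periods after that in lane $i$.

We begin with one startup layer. A *gate* appends a shutdown layer and another startup layer. In lane $a$, the shutdown comes $M+d_a$ periods after the previous startup, and the next startup comes $M+d'_a$ periods after the shutdown. Table 2 lists the gates. In each gate $d_a+d'_a$ is the same in all lanes, so the spacing of startups is maintained.

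Table 2: Delays $(d_a,d'_a)$ in the three gates.

| Gate | Lane $i$ | Other lanes |
|---|---|---|
| Swap($i$) | $(8,0)$ | $(4,4)$ |
| NoRed($i$) | $(-1,1)$ | $(0,0)$ |
| NoBlue($i$) | $(1,-1)$ | $(0,0)$ |

Events in one layer are at most $8k<M-1$ periods apart, so each layer ends before the next begins. Every generator therefore takes exactly one event of every layer.

A generator that moves from lane $a$ to lane $b$ during a run is on for $M+d_b-8(a-b)$ periods. One that makes this move while off is off for $M+d'_a-8(a-b)$ periods. For $b<a$ these durations are at most $M-4$, which is infeasible, with one exception. The run from lane $i+1$ to lane $i$ in Swap($i$) has length $M$.

A permutation in which nothing moves to a lower lane is the identity. Allowing the one exception adds only the transposition of $i$ and $i+1$. Thus Swap($i$) may exchange the generators in these two lanes, whatever their colors, and no other lane changes occur. Finally, NoRed($i$) can be passed exactly when lane $i$ is not red, and NoBlue($i$) exactly when it is not blue.

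*Choices.* Give each variable two adjacent lanes, labeled by its two literals. Give each clause three adjacent lanes, labeled by its three occurrences of literals. Apply NoRed to all lanes except the first lane of each variable, and NoBlue to all except the first lane of each clause. This forces one red generator into each variable group and one blue generator into each clause group.

Next apply one Swap within each variable group and two consecutive Swaps within each clause group. Each red or blue generator can now be on any label of its group. A red generator marks the false literal of its variable, and a blue generator selects a literal of its clause.

*Checks.* Suppose lanes $i$ and $i+1$ carry one variable label and one clause label. To *cross* them, apply Swap($i$) and exchange the labels. Then apply NoBlue to the lane with the variable label and NoRed to the other. This can always be passed, and it forces red and blue generators to follow their labels.

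To *check* the two labels, apply Swap($i$), NoRed($i$) and NoBlue($i$), and then cross them. This can be passed exactly when at least one of the two lanes is white. Again red and blue generators follow their labels.

At most $6nr$ crossings make any given variable label adjacent to any given clause label. Check each occurrence of a literal against the variable label of that literal. All checks can be passed exactly when every clause selects a literal that is not marked false. So a disaggregation exists if and only if the formula is satisfiable. The horizon and all numbers are polynomially bounded.

*Feasibility in the pooled model.* Let each red or blue generator choose a label of its group uniformly at random and follow it. Between the two Swaps of a check, let it use lane $i+1$. The expected number of red and blue generators on any event is at most 1, since $1/2+1/3\le1$.

Assign the remaining weight of each event to white. This weight is conserved along each lane, except that a Swap conserves only its sum over the two lanes involved. All four moves between those lanes are feasible. The white weight is therefore a nonnegative combination of white schedules with total weight $k-n-r$. This gives (3d) and (3e). □

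### 5.2 Generators That Differ Only in Cost

We use nondeterministic programs that act on a binary word. A program is a list of instructions of three kinds, each with its positions stated in advance:

- **Insert** puts either $01$ or $10$ into the word.
- **Delete** removes two adjacent letters.
- **Flip**($I,h$) fails unless the interval $I$ of positions contains exactly $h$ ones. Otherwise it complements the letters in $I$.

**Lemma 2.** *From a 3-SAT formula one can construct in polynomial time a program that has a run without failure if and only if the formula is satisfiable. The program begins and ends with the empty word, uses at most $2n+8$ letters, and only deletes pairs $01$ or $10$.*

*Proof.* Write $\bar a=1-a$. First insert $n$ pairs to obtain $\xi_1\bar\xi_1\cdots\xi_n\bar\xi_n$, which is a truth assignment. For each clause in turn, insert two nested pairs at the right end to form a block $a\,b\,\bar b\,\bar a$.

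For a literal $\lambda$ of variable $i$, the routine Test($\lambda$) has four steps.

1. If $\lambda$ is negated, flip the $i$th pair. Its second letter is now $\bar\lambda$ in either case.
2. Insert two nested pairs in the middle of the block, giving $a\,b\,e\,e'\,\bar e'\,\bar e\,\bar b\,\bar a$.
3. Let $I$ run from the second letter of the $i$th pair through $e'$. Apply Flip($I,n-i+2$) and then Flip($I,n-i+3$).
4. Delete the two new pairs, inner pair first, and undo step 1.

The interval $I$ has $2(n-i)+5$ letters, of which $\bar\lambda+(n-i)+a+b+e+e'$ are ones. The first Flip succeeds exactly when $\bar\lambda+a+b+e+e'=2$. The second then succeeds and restores the word. Thus Test($\lambda$) leaves the word unchanged, and it can be passed unless $\lambda$ is false and the block begins with $11$.

For the clause $\lambda_1\vee\lambda_2\vee\lambda_3$, test $\lambda_1,\lambda_2,\lambda_3,\lambda_3$ in this order. Between the tests flip, respectively, the inner pair of the block, the whole block, and the inner pair again. These flips, with $h=1,2,1$, never fail.

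The four tests see blocks that begin with $ab$, $a\bar b$, $\bar ab$ and $\bar a\bar b$. Exactly one of these is $11$, and the choice of $a,b$ can make it any of the four. So the tests can be passed exactly when the clause is satisfied. Delete the block after each clause, and delete the variable pairs at the end. □

**Theorem 7.** *Fix any pair $(\mathbf{UT},\mathbf{DT})\ne(1,1)$. Consider unit-output generators that all have these minimum times and differ only in their running and startup costs, with the number of classes unrestricted. Then finding a cheapest disaggregation is strongly NP-hard, and so is problem (2).*

The proof stores the word in the statuses of the generators. It selects a generator for an event by timing the event so that this generator is the cheapest one to take it.

*Proof.* Let $H=\max\{\mathbf{UT},\mathbf{DT}\}$ and $K=2n+8$. For $g=-K,\dots,K$, put

$$z_g=3g,\qquad\mathbf c^g=2z_g+6K,\qquad\mathbf s^g=2z_g^2+S,$$

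where $S\ge0$ is chosen at the end. The terms $6K$ and $S$ add the same amount to every disaggregation, so we ignore them for now.

*Exchanges and inversions.* If $\mathbf{UT}\ge2$, an *exchange* is a set of startups in one period followed by a set of shutdowns in the next. If $\mathbf{UT}=1$, then $\mathbf{DT}\ge2$ and we put the shutdowns first. In either case the events of an exchange must be taken by distinct generators.

An *inversion* is an exchange with as many shutdowns as there are generators on, and as many startups as there are generators off. It reverses the status of every generator. During its first period all generators have the same status.

The aggregate schedule is a sequence of *steps*, each of which is one startup, one shutdown, or an exchange. Every step is preceded by a pair of inversions. At least $H$ periods without events separate consecutive steps and inversions. Each pair of inversions restores all statuses and starts every generator exactly once. All generators are off after the last step.

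*The cost of an event.* Let $\varepsilon_t=0$ in the first period of each inversion. Let $\varepsilon_t=-1$ strictly between the two such periods of a pair, and $\varepsilon_t=1$ elsewhere. Let $x^g_t=u^g_t$ when $\varepsilon_t=1$, and hold $x^g_t$ constant through each pair of inversions. Then $x^g$ changes only at steps, and $u^g_t-\varepsilon_tx^g_t$ depends on $t$ alone.

Define a clock by $\tau_1=1/2$ and $\tau_{t+1}=\tau_t+\varepsilon_t$. Up to a constant, the cost is a sum over all $g$ and all maximal intervals $[a,b)$ on which $x^g=1$. Such an interval contributes

$$2z_g^2+2z_g(\tau_b-\tau_a)=(z_g-\tau_a)^2+(z_g+\tau_b)^2-\tau_a^2-\tau_b^2.$$

The sum of the last two terms over all intervals is fixed by the aggregate schedule. So, up to a computable constant, the cost is a sum of charges for the events in the steps. When $g$ takes an event in period $t$, the charge is

$$(z_g-\tau_t)^2\ \text{ for a startup},\qquad(z_g+\tau_t)^2\ \text{ for a shutdown}. \tag{5}$$

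The clock runs backward between two paired inversions. By lengthening the wait before them or between them, we can begin each step at any clock value in $(\mathbb Z+\frac12)\cap[-3K-1,3K+1]$. This takes $O(K+H)$ periods per step. We use four kinds of steps:

- On($g,g+1$) is a startup at clock value $3g+\frac32$. By (5), its cheapest takers are exactly $g$ and $g+1$.
- Off($g,g+1$) is a shutdown at clock value $-3g-\frac32$, with the same cheapest takers.
- Off($g$) is a shutdown at clock value $-3g-\frac12$. Its only cheapest taker is $g$.
- Exchange($q,h$) has $h$ shutdowns and $q-h$ startups, and begins at clock value $-\frac12$.

In the last step the two periods have clock values $-\frac12$ and $\frac12$. Every event in it charges $(z_g+\frac12)^2$ if the startups come first, and $(z_g-\frac12)^2$ otherwise. These charges are different for different $g$, and the events need $q$ distinct generators. So the cheapest set of takers is unique. It is an interval $J_q$ of $q$ consecutive indices containing 0.

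Call a disaggregation *tight* if every step has cheapest takers. Summing the least charges of all steps and adding the constant gives a lower bound $\beta$ on the cost. A disaggregation attains $\beta$ exactly when it is tight.

*Simulating the program.* Store the word of Lemma 2 in the bits $x^1,x^2,\dots$, with all other bits zero.

To move the bit of $g$ to a neighbor $g'$ whose bit is zero, apply On to this pair and then Off($g$). If $x^g=1$, tightness forces $g'$ to start and $g$ to shut down. If $x^g=0$, it forces $g$ to start and then shut down. In both cases $(x^g,x^{g'})$ changes from $(x,0)$ to $(0,x)$. Repeating this move shifts any part of the word through positions known to be zero. The instructions are simulated as follows:

- For Insert, shift the later letters two places to the right and apply On to the two vacated positions.
- For Delete, apply Off to the two positions, which clears them, and shift the later letters back.
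- For Flip($I,h$), let $q=|I|$ and shift the word so that $I$ occupies $J_q$. Apply Exchange($q,h$) and shift back.

The exchange can be tight exactly when $J_q$ holds $h$ ones, and it then complements these $q$ bits. Since $0\in J_q$, the word always stays within $-K,\dots,K$. The change in the number of ones is fixed for every step, so the aggregate schedule depends only on the program.

A tight disaggregation thus gives a run without failure. Conversely, such a run assigns cheapest takers to all steps. The switches of each generator are then at least $H$ periods apart, so the schedules are feasible. Hence a disaggregation of cost at most $\beta$ exists if and only if the formula is satisfiable. The horizon and all costs are polynomially bounded.

*Unit commitment.* Set $\mathbf D=U$. No period contains both a startup and a shutdown. So every solution of (2) either disaggregates $(U,V,W)$ or has more than $\sum_tV_t$ startups. Write $\beta=\beta_0+S\sum_tV_t$, and take $S=\lceil|\beta_0|\rceil+1$. A solution with an extra startup then costs more than $\beta$, so the same equivalence holds for (2). □

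## 6 Conclusion

Exact aggregation does not require identical generators. In the model of Section 2, any two classes can share their integer variables, and so can any number of classes whose minimum times equal one. In both cases generator schedules are recovered in polynomial time. No other list of minimum times is exact on all instances. Disaggregation is hard for three classes with long, nearly equal minimum times. It is also hard for many cost classes with any fixed common minimum times other than (1,1).

We have not tested pooling in a solver, so its effect on running times remains to be measured. Theorem 5 uses differences in cost between classes. We leave open which lists of minimum times are exact when all costs are equal.
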